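\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\PROB}{\mathbb P}
\newcommand{\EXP}{\mathbb E}
\newcommand{\IND}{\mathbb I}
\newcommand{\eps}{\varepsilon}

\title{Necessary and sufficient conditions for the universal strong consistency of prototype regression in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Proto-NN estimate, which averages the labels over the Voronoi cells of $m_n$ random prototypes in a separable metric space. Gy\"orfi and Weiss proved that it is strongly consistent for bounded labels when $m_n\to\infty$ and $m_n/n\to0$. For unbounded labels they discarded the cells with fewer than $\log n$ observations and assumed $m_n\log n/n\to0$. We first show that the unmodified estimate is universally strongly consistent in $L^p$, in all separable metric spaces, if and only if $m_n\to\infty$, $m_n/n\to0$, and $m_n$ visits a bounded number of dyadic scales while $n$ doubles. The last condition holds for every nondecreasing sequence with $m_{2n}=O(m_n)$.

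This is one case of an exact criterion that relates the number of prototypes, the threshold for discarding cells, and the integrability of the label. The criterion contains both theorems of Gy\"orfi and Weiss and allows the number of prototypes to depend on the data. For arbitrary sequences it lowers the threshold $\log n$ to $\log\log n$, which is optimal. We then determine the exact criterion in $\R^d$: for $d\ge2$ only the scales above $\sqrt n$ count, and on the line no condition on the scales is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a random pair $(X,Y)$ with distribution $\nu$, where the feature $X$ belongs to a separable metric space $(\X,\rho)$ and the label $Y$ is real and integrable. Write $\mu$ for the distribution of $X$ and
\[
f(x)=\EXP\{Y\mid X=x\}
\]
for the regression function. An estimate $f_n$ is built from the first $n$ terms of a sequence $(X_1,Y_1),(X_2,Y_2),\dots$ of independent copies of $(X,Y)$. Fix $1\le p<\infty$. The estimate is \emph{strongly consistent in $L^p$} for $\nu$ if
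\[
\lim_{n\to\infty}\int|f_n(x)-f(x)|^p\mu(dx)=0\qquad\text{a.s.}
\]
It is \emph{universally strongly consistent in $L^p$} if this holds whenever $\EXP\{|Y|^p\}<\infty$. Multiclass classification is covered by the case of bounded labels, since the excess error probability of a plug-in rule is at most the sum of the $L^1$ errors of the estimated class probabilities.

In $\R^d$, universal consistency in the mean goes back to \citet{stone}. The classical almost sure results for unbounded labels need more than those for bounded ones. For the $k$-NN estimate, \citet{dgkl} assume $k_n/\log n\to\infty$. For partitioning estimates, one either lets the partition change only rarely or discards the cells with fewer than $\log n$ observations \citep{gy91}; see \citet[Chapter~23]{gkkw}. In general metric spaces the $k$-NN rule can fail even for binary labels \citep{cg}. The first classifier that is universally strongly consistent in all separable metric spaces is due to \citet{hksw}, and \citet{tk} gave a compression-based algorithm for unbounded metric losses.

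\citet{gw} introduced a particularly simple rule, Proto-NN. It draws $m_n$ unlabeled prototypes from $\mu$ and averages the labels in each of their Voronoi cells. They proved the following in every separable metric space (their Theorems~3 and~5, and the remark after the latter).
\begin{itemize}
\item[(I)] If $m_n\to\infty$, $m_n/n\to0$ and $Y$ is bounded, then Proto-NN is strongly consistent.
\item[(II)] If $m_n\to\infty$, $m_n\log n/n\to0$, and the estimate is set to zero on cells with fewer than $\log n$ observations, then this modified estimate is universally strongly consistent in $L^p$.
\end{itemize}
Later work on Proto-NN has addressed rates of convergence and privacy \citep{bps,gkw}. To our knowledge, (I) and (II) remain the best results on its strong consistency. They are the ones quoted by \citet{gpww}, who also show that for $k$-NN in metric spaces, universal consistency in classification need not extend to unbounded labels.

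In this paper we determine exactly when Proto-NN itself is universally strongly consistent (Theorem~\ref{thm:plain}). For regular sequences, such as $m_n\sim n^a$ with $0<a<1$ or $m_n\sim n/\log\log n$, the boundedness assumption in (I) can simply be replaced by $\EXP\{|Y|^p\}<\infty$. For irregular sequences this can be false, even in the plane. Theorem~\ref{thm:main} gives a necessary and sufficient condition for general thresholds and moment assumptions, of which (I) and (II) are special cases. Theorem~\ref{thm:euclid} does the same for each Euclidean space.

\paragraph{On the logarithmic threshold.}
The proof of (II) bounds the ratio of true to empirical mass simultaneously over all retained cells, and the factor $\log n$ pays for this union bound. We control only the cells that contain large labels, but we do so for all sample sizes between $N$ and $2N$ at once. This is possible because of the way Voronoi cells evolve. When a prototype is added, the cell of a given point can only shrink, unless the point changes its nearest prototype. While the number of prototypes doubles, the expected number of such changes is at most one, in any metric space. The relevant cells therefore form a small number of nested families.

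Several ingredients are borrowed. The reduction to bounded labels and an almost sure domination inequality is due to \citet{gy91}, and for bounded labels we follow \citet{gw}. Counting the changes of the nearest prototype is the classical count of records \citep{renyi}. Lemma~\ref{lem:chain} is a ratio inequality of the kind studied by \citet{wellner}, and Lemma~\ref{lem:small} uses the cones of \citet{stone}.

\section{Universal consistency of Proto-NN for unbounded labels}
\label{sec:univ}

Let $X'_1,X'_2,\dots$ be independent copies of $X$, independent of the labeled data. The first $m$ of them generate the Voronoi partition $\cP_m=\{A_{m,1},\dots,A_{m,m}\}$: a point $x$ belongs to $A_{m,\ell}$ if $\ell=\ell_m(x)$ is the smallest index that minimizes $\rho(x,X'_i)$ over $i\le m$. We write $A_m(x)$ for the cell containing $x$. All the partitions are generated by the same sequence of prototypes, and the proofs use this. Atoms and distance ties are allowed.

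Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. For an integer threshold $\tau\ge1$, put
\[
f^{\tau}_{n,m}(x)=
\begin{cases}
\dfrac{\sum_{i=1}^nY_i\IND_{\{X_i\in A_m(x)\}}}{n\mu_n(A_m(x))}&\text{if }n\mu_n(A_m(x))\ge\tau,\\[2mm]
0&\text{otherwise.}
\end{cases}
\]
The unmodified Proto-NN estimate is $f_n=f^1_{n,m_n}$. Throughout, $N$ runs over the powers of two and $I_N=\{N,\dots,2N-1\}$. We call $\lfloor\log_2m\rfloor$ the \emph{scale} of $m$.

\begin{theorem}
\label{thm:plain}
Let $1\le p<\infty$. The estimate $f_n$ is universally strongly consistent in $L^p$ in every separable metric space if and only if
\[
m_n\to\infty,\qquad m_n/n\to0,\qquad\text{and}\qquad
\sup_N\big|\{\lfloor\log_2m_n\rfloor:n\in I_N\}\big|<\infty .
\]
\end{theorem}

The third condition holds if $m_n/m_{n'}$ is bounded for $n,n'$ in a common block $I_N$. In particular, it holds if $m_n$ is nondecreasing and $m_{2n}=O(m_n)$.

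The general result has three parameters. The first is a sequence of finite nonempty sets $\cM_n$ of candidate numbers of prototypes. The second is a nondecreasing sequence of positive integer thresholds $\tau_n$. The third is a nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$ that measures additional integrability. We always assume that, for some constant $\kappa$,
\[
\tau_{2n}\le\kappa\tau_n\quad(n\ge1),\qquad\varphi(y^2)\le\kappa\varphi(y)\quad(y\ge0).
\]

\begin{definition}
Proto-NN with candidates $(\cM_n)$ and thresholds $(\tau_n)$ is {\bf $(p,\varphi)$-consistent} in $\X$ if, for every distribution on $\X\times\R$ with $\EXP\{|Y|^p\varphi(|Y|)\}<\infty$,
\begin{equation}
\label{eq:cons}
\lim_{n\to\infty}\max_{m\in\cM_n}\int|f^{\tau_n}_{n,m}(x)-f(x)|^p\mu(dx)=0\qquad\text{a.s.}
\end{equation}
\end{definition}

Because of the maximum, \eqref{eq:cons} covers every data-dependent choice of $m$ from $\cM_n$, for instance by cross-validation. Denote the set of scales used in a block, and their number, by
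\[
K_N=\{\lfloor\log_2m\rfloor:m\in\cM_n,\ n\in I_N\},\qquad D_N=|K_N|.
\]

\begin{theorem}
\label{thm:main}
Let $1\le p<\infty$. If
\begin{equation}
\label{eq:growth}
\min\cM_n\to\infty,\qquad\frac{\tau_n\max\cM_n}{n}\to0,
\end{equation}
and
\begin{equation}
\label{eq:scales}
\log(1+D_N)=O\big(\tau_N\,\varphi(N)\big),
\end{equation}
then Proto-NN is $(p,\varphi)$-consistent in every separable metric space. Conversely, if it is $(p,\varphi)$-consistent in the Hilbert space $\ell^2$, then \eqref{eq:growth} and \eqref{eq:scales} hold.
\end{theorem}

Theorem~\ref{thm:plain} is the case $\cM_n=\{m_n\}$, $\tau_n=1$, $\varphi=1$. Under \eqref{eq:growth} we have
\begin{equation}
\label{eq:Dlog}
D_N\le1+\log_2N\qquad\text{for all large }N,
\end{equation}
so \eqref{eq:scales} is automatic once $\tau_N\varphi(N)$ is at least of order $\log\log N$. With $\varphi_0(y)=\log\log(e^e+y)$, this gives two statements that require no regularity of the candidates.

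\begin{corollary}
\label{cor:loglog}
Let $(\X,\rho)$ be a separable metric space and assume \eqref{eq:growth}. Then \eqref{eq:cons} holds in each of the following cases:
\begin{itemize}
\item[(i)] $\tau_n=1$ and $\EXP\{|Y|^p\varphi_0(|Y|)\}<\infty$;
\item[(ii)] $\tau_n\ge\varphi_0(n)$ for all large $n$ and $\EXP\{|Y|^p\}<\infty$.
\end{itemize}
\end{corollary}

Part (i) contains (I), and with it the universal consistency of the Proto-NN classifier. Part (ii) contains (II), and replaces $\log n$ by $\log\log n$ both in the threshold and in the condition on $m_n$. Neither iterated logarithm can be improved (Corollary~\ref{cor:sharp}).

The last result of this section shows that the separate unlabeled sample can be dispensed with.

\begin{theorem}
\label{thm:insample}
The sufficiency part of Theorem~\ref{thm:main} remains true if the prototypes are taken from the labeled sample, that is, if $X'_i=X_i$ for all $i$.
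\end{theorem}

\section{Universal consistency in Euclidean spaces}
\label{sec:euclid}

Inconsistency arises when a large label falls in a cell that received far fewer observations than expected. This is likely only for cells whose mass is not much larger than $1/n$. In $\R^d$, a cell of mass much smaller than $1/m^2$ is unlikely to exist (Lemma~\ref{lem:small}), which suggests ignoring the scales below $\sqrt n$. Put
\[
D_N^+=|\{k\in K_N:2^k\ge\sqrt N\}|.
\]

\begin{theorem}
\label{thm:euclid}
Let $1\le p<\infty$ and let $\R^d$ carry the Euclidean metric.
\begin{itemize}
\item[(i)] Proto-NN is $(p,\varphi)$-consistent in $\R$ if and only if \eqref{eq:growth} holds.
\item[(ii)] For $d\ge2$, it is $(p,\varphi)$-consistent in $\R^d$ if and only if \eqref{eq:growth} holds and
\[
\log(1+D_N^+)=O\big(\tau_N\,\varphi(N)\big).
\]
\end{itemize}
\end{theorem}

For example, the unmodified estimate is universally strongly consistent in $\R^d$ for every sequence with $m_n\to\infty$ and $m_n=O(\sqrt n)$, however irregular. For larger $m_n$, even monotonicity is not enough.

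\begin{corollary}
\label{cor:sharp}
There is a nondecreasing sequence $m_n\to\infty$ with $m_n\le n^{3/4}$ that has the following property. Whenever $\tau_n\varphi(n)=o(\log\log n)$, there is a distribution on $\R^2\times\R$ with $\EXP\{|Y|^p\varphi(|Y|)\}<\infty$ for which $f^{\tau_n}_{n,m_n}$ is not strongly consistent in $L^p$.
\end{corollary}

\section{Proofs of universal consistency}
\label{sec:suff}

We treat three cases together:
\[
\text{(a) $\X$ arbitrary, }\Delta_N=D_N;\qquad
\text{(b) }\X=\R^d,\ \Delta_N=D_N^+;\qquad
\text{(c) }\X=\R,\ \Delta_N=0.
\]
In each of them, we have to show that consistency follows from \eqref{eq:growth} and
\begin{equation}
\label{eq:Delta}
\log(1+\Delta_N)=O(\tau_N\varphi(N)).
\end{equation}
We use Chernoff's bound in the following form: a binomial variable $W$ with mean $\lambda$ satisfies $\PROB\{W\le(1-\delta)\lambda\}\le e^{-\delta^2\lambda/2}$ for $0<\delta<1$. A \emph{chain} is a finite family of measurable sets that is totally ordered by inclusion.

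\begin{lemma}
\label{lem:chain}
Let $W(G)$ be the number of points of a finite i.i.d.\ sample that fall in $G$, and let $\lambda(G)=\EXP\{W(G)\}$. For every chain $\mathcal C$ and every $u>0$,
\[
\PROB\{\exists G\in\mathcal C:\ \lambda(G)\ge u,\ W(G)\le\lambda(G)/4\}\le2e^{-u/8}.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:chain}.}
For $r=0,1,\dots$, let $G_r$ be the smallest member of $\mathcal C$ with $\lambda(G_r)\in[2^ru,2^{r+1}u)$, if there is one. If a member $G$ in this range has $W(G)\le\lambda(G)/4$, then $W(G_r)\le W(G)\le\lambda(G_r)/2$. With $z=e^{-u/8}$, Chernoff's bound shows that the probability in question is at most $\sum_rz^{2^r}\le z/(1-z)$. This is at most $2z$ if $z\le1/2$, and otherwise the claim is trivial. \qed

\begin{lemma}
\label{lem:small}
Let $\X=\R^d$. There is a constant $\gamma$, depending only on $d$, such that for all $\mu$, $m\ge2$ and $\delta>0$,
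\[
\PROB\{\text{some nonempty }A\in\cP_m\text{ has }\mu(A)\le\delta\}\le\gamma m^2\delta .
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:small}.}
Partition $\R^d\setminus\{0\}$ into $\gamma_0$ Borel cones such that any two vectors of one cone form an angle smaller than $\pi/3$. Fix $\ell\le m$, condition on the other $m-1$ prototypes, and let $S$ be the set of their locations. Put
\[
\Gamma(z)=\{z\}\cup\{w:\|w-z\|<\operatorname{dist}(w,S)\},\qquad H=\{z:\mu(\Gamma(z))\le\delta\}.
\]
If $A_{m,\ell}$ is nonempty, then $X'_\ell$ differs from all earlier prototypes, and so $A_{m,\ell}\supseteq\Gamma(X'_\ell)$. Hence the conditional probability that $A_{m,\ell}$ is nonempty and has mass at most $\delta$ is at most $\mu(H)$.

Split $\R^d$ into at most $(\gamma_0+1)m$ pieces as follows. Each point of $S$ is a piece. The other points $w$ are grouped according to their nearest point $o\in S$, with ties broken by index, and the cone containing $w-o$. If $z,w$ lie in such a group and $\|z-o\|\le\|w-o\|$, then
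\[
\|w-z\|^2<\|w-o\|^2+\|z-o\|^2-\|w-o\|\,\|z-o\|\le\operatorname{dist}(w,S)^2 .
\]
Thus any two points $z,w$ of one piece $Q$ satisfy $w\in\Gamma(z)$ or $z\in\Gamma(w)$. It follows that
\[
\mu(H\cap Q)^2\le2\int_{H\cap Q}\mu(\Gamma(z))\mu(dz)\le2\delta\mu(H\cap Q).
\]
Therefore $\mu(H)\le2(\gamma_0+1)m\delta$, and it remains to sum over $\ell$. \qed

\medskip
For a nonnegative measurable function $V=V(X,Y)$, write $V_i=V(X_i,Y_i)$ and define
\[
T_N(V)=\max_{n\in I_N}\ \max_{m\in\cM_n}\ \sum_{A\in\cP_m:\,n\mu_n(A)\ge\tau_n}\mu(A)\,\frac{\sum_{i=1}^nV_i\IND_{\{X_i\in A\}}}{n\mu_n(A)} .
\]
This is the largest integral, over the block $I_N$, of an estimate computed from the labels $V_i$. The next lemma is the main step.

\begin{lemma}
\label{lem:indicator}
There is a constant $C$, absolute in cases (a) and (c) and depending only on $d$ in case (b), with the following property. Let $E\subseteq\X\times\R$ be measurable and let $s=|\{i\le2N:(X_i,Y_i)\in E\}|$. Then
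\[
U=\Big(N\,T_N(\IND_E)-2N\nu(E)-Cs-C\min\{1,s/\tau_N\}\log(1+\Delta_N)\Big)^+
\]
vanishes when $s=0$, and $\EXP\{U^2\}\le CN\nu(E)$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:indicator}.}
Let $B=\{i\le2N:(X_i,Y_i)\in E\}$, and call these indices and their points $X_i$ \emph{marked}. We have $T_N(\IND_E)=0$ if $s=0$, and $T_N(\IND_E)\le1$ always. Hence, for $C\ge4$, we have $U=0$ unless $1\le s\le N/4$. We work on this event and condition on $\cB=(B,(X_i)_{i\in B})$.

Given $\cB$, the unmarked points are i.i.d.\ and independent of the prototypes. Their law $\mu'$ is that of $X$ given $(X,Y)\notin E$. Call the points with the first $N/2$ unmarked indices in $(N/4,N]$ the \emph{witnesses}. Let $W(A)$ be the number of witnesses in $A$, and put
\[
\lambda(A)=\frac N2\,\mu'(A),\qquad q(A)=\PROB\{X\in A,\ (X,Y)\in E\}.
\]
Then $\mu(A)\le q(A)+\mu'(A)$, and $W(A)\le n\mu_n(A)$ for all $n\in I_N$.

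\emph{Step 1: reduction to deficient cells.}
Call a cell $A$ \emph{deficient} if it contains a marked point, $\mu(A)>2q(A)$, and $W(A)\le N\mu(A)/16$. Let $G_m$ be the union of the deficient cells of $\cP_m$. A deficient cell has $\mu'(A)\ge\mu(A)/2$, so
\begin{equation}
\label{eq:G}
\lambda(G_m)\ge N\mu(G_m)/4,\qquad W(G_m)\le\lambda(G_m)/4 .
\end{equation}
Put
\[
Z_k=\max_{2^k\le m<2^{k+1}}N\mu(G_m),\qquad Z=\max_{k\in K_N}Z_k .
\]
Consider the term of a cell $A$ in one of the sums defining $T_N(\IND_E)$, and let $s(A)=|\{i\in B:X_i\in A\}|$. The term is zero if $s(A)=0$. It is at most $2q(A)$ if $\mu(A)\le2q(A)$, and at most $16s(A)/N$ if $W(A)>N\mu(A)/16$. In the remaining case $A$ is deficient, and the term is at most $\mu(A)\min\{1,s/\tau_N\}$. Summing over the cells gives
\begin{equation}
\label{eq:TZ}
N\,T_N(\IND_E)\le2N\nu(E)+16s+\min\{1,s/\tau_N\}\,Z .
\end{equation}
In Steps 2--4 we find a constant $c\ge1$ such that
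\begin{equation}
\label{eq:tail}
\PROB\{Z\ge u\mid\cB\}\le(1+\Delta_N)\,e^{cs-u/c},\qquad u>0 .
\end{equation}
This implies the lemma. Indeed, $Z'=(Z-c^2s-c\log(1+\Delta_N))^+$ then satisfies $\PROB\{Z'\ge u\mid\cB\}\le e^{-u/c}$, so $\EXP\{Z'^2\mid\cB\}\le2c^2$. With $C=16+4c^2$, inequality \eqref{eq:TZ} gives $U\le Z'$, and hence
\[
\EXP\{U^2\}\le2c^2\,\PROB\{s\ge1\}\le4c^2N\nu(E).
\]

\emph{Step 2: case (a).}
Fix $k$. Divide $\{2^k,\dots,2^{k+1}-1\}$ into \emph{runs}, that is, maximal intervals of $m$ on which the vector $(\ell_m(X_i))_{i\in B}$ is constant. For a fixed $x$, we have $\ell_m(x)\ne\ell_{m-1}(x)$ only if $X'_m$ is strictly closer to $x$ than all earlier prototypes. By exchangeability this has probability at most $1/m$. So the conditional expectation of the number of runs, given $\cB$, is at most
\begin{equation}
\label{eq:runs}
1+s\sum_{2^k<m<2^{k+1}}\frac1m\le1+s\le2^s .
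\end{equation}
Since $A_{m+1,\ell}\subseteq A_{m,\ell}$ for $\ell\le m$, the sets $\bigcup_{i\in B'}A_m(X_i)$ form a chain when $B'\subseteq B$ is fixed and $m$ ranges over one run. There are at most $2^s$ such chains for each run. They are determined by $\cB$ and the prototypes, and every $G_m$ belongs to one of them. We apply Lemma~\ref{lem:chain} to each chain, conditionally on $\cB$ and the prototypes, and then average over the prototypes. By \eqref{eq:G} and \eqref{eq:runs},
\begin{equation}
\label{eq:Zk}
\PROB\{Z_k\ge u\mid\cB\}\le2\cdot4^s e^{-u/32},\qquad u>0 .
\end{equation}
As $s\ge1$, summing over $k\in K_N$ gives \eqref{eq:tail}.

\emph{Step 3: case (b).}
For the $D_N^+$ scales with $2^k\ge\sqrt N$ we use \eqref{eq:Zk}. For the other scales put $\theta_k=\sqrt N/2^k>1$. When prototypes are added, a nonempty cell keeps its own prototype and does not grow. Hence, if $0<Z_k<\theta_k$, then $\cP_{2^{k+1}}$ has a nonempty cell of mass at most $\theta_k/N$. Lemma~\ref{lem:small} and \eqref{eq:Zk} give
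\[
\PROB\{Z_k>0\mid\cB\}\le\gamma4^{k+1}\frac{\theta_k}N+2\cdot4^se^{-\theta_k/32}\le\frac{(4\gamma+64)4^s}{\theta_k}.
\]
Taking the geometric mean of this bound and \eqref{eq:Zk}, we get for $u>0$
\[
\PROB\{Z_k\ge u\mid\cB\}\le\sqrt{8\gamma+128}\;4^s\,\theta_k^{-1/2}e^{-u/64}.
\]
The sum of $\theta_k^{-1/2}$ over these scales is at most $\sum_{i\ge0}2^{-i/2}<4$, and \eqref{eq:tail} follows.

\emph{Step 4: case (c).}
Now the cells are intervals. We may assume $u\ge24s$, since otherwise \eqref{eq:tail} is trivial for $c\ge5$. Let $i\in B$, $\sigma\in\{\text{left},\text{right}\}$, and let $a\ge1$ be an integer. Consider the intervals of $\lambda$-measure at least $a$ that contain $X_i$ and have it as their $\sigma$ endpoint. If there are any, let $J(i,\sigma,a)$ be their intersection. By continuity of measure, $\lambda(J(i,\sigma,a))\ge a$. Put $J(i,\sigma,0)=\emptyset$.

Suppose that $Z\ge u$. By \eqref{eq:G}, some $G_m$ has $\lambda(G_m)\ge u/4\ge6s$. In each of its at most $s$ cells $A$, choose a marked point $X_i$. For $a_i=\lfloor\lambda(A)/2\rfloor$ and a suitable $\sigma_i$, the interval $J(i,\sigma_i,a_i)$ is defined and lies in $A$. Give the other marked indices $a_i=0$. Then $t=\sum_ia_i$ and the disjoint union $G'=\bigcup_iJ(i,\sigma_i,a_i)$ satisfy
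\[
\lambda(G')\ge t\ge\lambda(G_m)/2-s\ge\lambda(G_m)/3\ge u/12,\qquad
W(G')\le\lambda(G_m)/4\le3\lambda(G')/4 .
\]
For a fixed choice of $(\sigma_i,a_i)_{i\in B}$, the set $G'$ is determined by $\cB$. If $\lambda(G')\ge t\ge u/12$, then Chernoff's bound gives
\[
\PROB\{W(G')\le3\lambda(G')/4\mid\cB\}\le e^{-t/32}\le e^{-u/768}e^{-t/64}.
\]
Summing over all choices,
\[
\PROB\{Z\ge u\mid\cB\}\le e^{-u/768}\Big(2\sum_{a\ge0}e^{-a/64}\Big)^s\le130^se^{-u/768},
\]
which proves \eqref{eq:tail}. \qed

\begin{lemma}
\label{lem:dom}
Assume \eqref{eq:growth} and \eqref{eq:Delta}. If $V\ge0$ and $\EXP\{V\varphi(V)\}<\infty$, then
\[
\limsup_NT_N(V)\le(2+2C)\,\EXP\{V\}\qquad\text{a.s.}
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:dom}.}
For $v>0$, let $s_{N,v}$ and $U_{N,v}$ be the variables of Lemma~\ref{lem:indicator} for $E=\{V>v\}$. Since $T_N$ is a maximum of linear functionals, $T_N(V)\le\int_0^\infty T_N(\IND_{\{V>v\}})\,dv$. Therefore
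\[
T_N(V)\le2\EXP\{V\}+\frac CN\sum_{i=1}^{2N}V_i+C\,J_N^{(1)}+J_N^{(2)},
\]
where
\[
J_N^{(1)}=\frac{\log(1+\Delta_N)}N\int_0^\infty\min\{1,s_{N,v}/\tau_N\}\,dv,\qquad
J_N^{(2)}=\frac1N\int_0^\infty U_{N,v}\,dv .
\]
By the strong law of large numbers, it suffices to show that $J_N^{(1)}$ and $J_N^{(2)}$ tend to zero a.s.

Split the first integral at $\sqrt N$. If $V_i>\sqrt N$, then $\varphi(N)\le\kappa\varphi(V_i)$. So \eqref{eq:Delta} yields
\[
J_N^{(1)}\le\frac{\log(1+\Delta_N)}{\sqrt N}+O(1)\,\frac1N\sum_{i=1}^{2N}V_i\varphi(V_i)\IND_{\{V_i>\sqrt N\}} .
\]
The first term tends to zero by \eqref{eq:Dlog}. For every integer $a$, the limit superior of the normalized sum is a.s.\ at most $2\EXP\{V\varphi(V)\IND_{\{V>a\}}\}$. Letting $a\to\infty$ gives $J_N^{(1)}\to0$ a.s.

Since $\EXP\{V\}<\infty$, almost surely $\max_{i\le2N}V_i\le N$ for all large $N$. In that case $U_{N,v}=0$ for $v\ge N$, so $J_N^{(2)}$ equals $\tilde J_N=N^{-1}\int_0^NU_{N,v}\,dv$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:indicator},
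\[
\EXP\{\tilde J_N^2\}\le\frac1{N^2}\int_0^N\frac{dv}{\sqrt v}\int_0^N\sqrt v\;\EXP\{U_{N,v}^2\}\,dv
\le2C\int_0^N\sqrt{v/N}\;\PROB\{V>v\}\,dv .
\]
The sum of $\sqrt{v/N}$ over the powers of two $N\ge v$ is less than $4$. Hence $\sum_N\EXP\{\tilde J_N^2\}\le8C\,\EXP\{V\}<\infty$, and $\tilde J_N\to0$ a.s. \qed

\paragraph{Proof of sufficiency in Theorems~\ref{thm:main} and~\ref{thm:euclid}.}
Assume first that $|Y|\le L$ with $L\ge1$. Then it is enough to consider $p=1$, and we make the argument of \citet{gw} uniform in $m$. Put
\[
\vartheta_n(A)=\frac1n\sum_{i=1}^nY_i\IND_{\{X_i\in A\}},\qquad\vartheta(A)=\int_Af\,d\mu,
\]
and let $\bar f_m=\vartheta(A)/\mu(A)$ on each $A\in\cP_m$ of positive mass. Treating separately the cells above and below the threshold, we get
\[
\int|f^{\tau_n}_{n,m}-\bar f_m|\,d\mu\le\frac{Lm\tau_n}n+L\sum_{A\in\cP_m}|\mu_n(A)-\mu(A)|+\sum_{A\in\cP_m}|\vartheta_n(A)-\vartheta(A)| .
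\]
Given the prototypes, each of the two sums is the maximum, over $2^m$ choices of signs, of the deviation from its mean of an average of $n$ i.i.d.\ variables bounded by $L$. By Hoeffding's inequality it exceeds $\eps$ with probability at most $2^me^{-n\eps^2/(2L^2)}$. Since $\max\cM_n=o(n)$, these bounds are summable over $n$ and $m\in\cM_n$. By the Borel--Cantelli lemma and \eqref{eq:growth}, the left-hand side tends to zero a.s., uniformly in $m\in\cM_n$.

Next choose a bounded continuous $g$ with $\int|f-g|\,d\mu\le\eps$, and put $g_m(x)=g(X'_{\ell_m(x)})$. As $g_m$ is constant on cells, $\int|\bar f_m-g_m|\,d\mu\le\int|f-g_m|\,d\mu$, and thus
\[
\int|\bar f_m-f|\,d\mu\le2\eps+2\int|g_m-g|\,d\mu .
\]
By separability, the support of $\mu$ has full measure and the prototypes are a.s.\ dense in it \citep[cf.][]{ch}. By dominated convergence, the last integral tends to zero a.s.\ as $m\to\infty$. Since $\min\cM_n\to\infty$, this proves \eqref{eq:cons} for bounded labels.

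Now let $\EXP\{|Y|^p\varphi(|Y|)\}<\infty$. Write $Y=Y\IND_{\{|Y|\le L\}}+Y\IND_{\{|Y|>L\}}$ and put $V=|Y|^p\IND_{\{|Y|>L\}}$. Iterating $\varphi(y^2)\le\kappa\varphi(y)$ shows that $\varphi(y^p)/\varphi(y)$ is bounded, so $\EXP\{V\varphi(V)\}<\infty$. Both the estimate and the regression function are linear in the label, and the bounded part has just been treated. For the other part, Jensen's inequality bounds the $L^p(\mu)$ norm of the regression function by $\EXP\{V\}^{1/p}$. It also bounds the norm of the estimate by $T_N(V)^{1/p}$ for all $n\in I_N$ and $m\in\cM_n$. By Lemma~\ref{lem:dom},
\[
\limsup_n\max_{m\in\cM_n}\|f^{\tau_n}_{n,m}-f\|_{L^p(\mu)}\le\big(1+(2+2C)^{1/p}\big)\,\EXP\{|Y|^p\IND_{\{|Y|>L\}}\}^{1/p}\qquad\text{a.s.}
\]
Letting $L\to\infty$ along the integers completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:insample}.}
In case (a), the independence of the prototypes from the labeled sample was used in two places. The first is the application of Hoeffding's inequality. There the terms with $i\le m$ contribute at most $2Lm/n\to0$, and the inequality applies to the other terms conditionally on $X_1,\dots,X_m$.

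The second is Step 2 in the proof of Lemma~\ref{lem:indicator}, which is needed only for large $N$. By \eqref{eq:growth} we may assume $2^{k+1}\le N/4$ for all $k\in K_N$. Given $\cB$, the witnesses are then still independent of the prototypes involved, and only \eqref{eq:runs} must be replaced. At most $s$ new runs begin at marked indices. If $m$ is the $j$-th unmarked index, then a new run begins at $m$ with conditional probability at most $s/j$, by exchangeability of the unmarked points. For $2^k<m<2^{k+1}$, these $j$ are distinct positive integers in $(2^k-s,2^{k+1})$, so their reciprocals sum to at most $s+1$. The expected number of runs is therefore at most $1+s+s(s+1)\le4^s$. Thus \eqref{eq:Zk} holds with $8^s$ in place of $4^s$, and the rest of the proof is unchanged. \qed

\section{Proofs of necessity}
\label{sec:nec}

\paragraph{Proof of the necessity of \eqref{eq:growth}.}
Each of the spaces $\ell^2$ and $\R^d$ contains a copy of $[0,1]$. Let $X$ be uniform on it.

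First take $Y=X$. The estimate $f^{\tau_n}_{n,m}$ has at most $m$ values, so it differs from $f(x)=x$ by at least $1/(4m)$ on a set of measure at least $1/2$. Hence \eqref{eq:cons} forces $\min\cM_n\to\infty$.

Next take $Y=1$. Suppose that for some $\delta>0$ and infinitely many $n$ there is an $m\in\cM_n$ with $m\ge3$ and $m\tau_n\ge\delta n$. Put $a=\min\{\delta/8,1/4\}$ and $h=a/m$, and fix $x\in[1/4,3/4]$. Divide the prototypes into three groups of size at least $\lfloor m/3\rfloor\ge m/5$. This shows that, with probability at least $(1-e^{-a/5})^3$, each of the intervals
\[
[x-2h,x-h),\qquad[x-h,x+h],\qquad(x+h,x+2h]
\]
contains a prototype. In that case $\mu(A_m(x))\le4h\le\tau_n/(2n)$. By Markov's inequality, $f^{\tau_n}_{n,m}(x)=0$ with conditional probability at least $1/2$. Thus
\[
\EXP\int|f^{\tau_n}_{n,m}-f|^p\,d\mu\ge(1-e^{-a/5})^3/4
\]
for infinitely many $n$. As the integral is at most one, this contradicts \eqref{eq:cons}. \qed

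\paragraph{Proof of the necessity of the conditions on the scales.}
We treat together $\X=\ell^2$ with $\Delta_N=D_N$, and $\X=\R^2$ with $\Delta_N=D_N^+$. The second case covers $\R^d$ for all $d\ge2$. Assume that \eqref{eq:growth} holds and \eqref{eq:Delta} fails. Since $\tau_{2N}\le\kappa\tau_N$, there is an infinite set $\cN$ of powers of two such that, with $b_N=(\log\Delta_N)/8>0$,
\begin{equation}
\label{eq:sparse}
\sum_{N\in\cN}\frac{\tau_{2N}\varphi(N)}{b_N}\le\frac12,\qquad\sum_{N\in\cN}2^{-\lfloor\Delta_N/3\rfloor}\le\frac1{16}.
\end{equation}
After removing finitely many elements, we may also assume that for each $N\in\cN$ the number $\Delta_N$ exceeds a sufficiently large absolute constant, and $2^k\le N$ for all $k\in K_N$. The measure $\mu$ will consist of one finite cluster of atoms for each $N\in\cN$, and one further atom.

\emph{Step 1: masses and labels.}
Fix $N\in\cN$ and write $\Delta=\Delta_N$, $b=b_N$, $j=\lfloor\Delta/3\rfloor$ and $w=b/N$. By \eqref{eq:sparse}, $b\ge2\tau_{2N}\ge2$ and $j\ge4$. From the $\Delta$ scales counted by $\Delta_N$, delete the $j$ smallest and the $j$ largest. The remaining set $K$ has at least $\Delta/3$ elements. Since $b\le2^j$, every $k\in K$ satisfies
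\[
w\le2^{-k}\le2^{-j},\qquad\text{and, in the planar case,}\qquad N4^{-k}\le4^{-j}.
\]
The cluster has three kinds of atoms:
\begin{itemize}
\item a \emph{center} $x_N$ of mass $2\tau_{2N}/N\le w$;
\item for each $k\in K$, a set $R_k$ of $\lfloor2^{-k}/w\rfloor$ \emph{satellites} of mass $w$ each, so that $2^{-k-1}\le\mu(R_k)\le2^{-k}$;
\item \emph{guards}. Each $z\in R_k$ has two guards, of mass $2^{-k}$ each. In $\ell^2$ all satellites of $R_k$ share the same two guards. In $\R^2$ each satellite has its own pair.
\end{itemize}
The guards of $R_k$ have total mass $2\cdot2^{-k}$ in $\ell^2$, and at most $2\cdot4^{-k}/w\le N4^{-k}$ in $\R^2$. So the cluster has mass at most $7\cdot2^{-j}$. By \eqref{eq:sparse}, the clusters together have mass less than one. We put the remaining mass at the origin.

Let $Y=f(X)$, where $f(x_N)=(N/b_N)^{1/p}\le N$ for $N\in\cN$, and $f=0$ at all other atoms. Then
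\[
\EXP\{|Y|^p\varphi(|Y|)\}\le\sum_{N\in\cN}\frac{2\tau_{2N}}N\cdot\frac N{b_N}\,\varphi(N)\le1 .
\]

\emph{Step 2: positions.}
We place the atoms so that each cluster has the following properties.
\begin{itemize}
\item[(G1)] The satellites of $R_k$ are at distance $r_k<1$ from $x_N$, where $r_k$ is strictly decreasing in $k$. Apart from $x_N$ and its satellites, all atoms of $\mu$ are at distance at least $1$ from $x_N$.
\item[(G2)] For each satellite $z$, every atom of $\mu$ other than $z$ and $x_N$ is strictly closer to one of the guards of $z$ than to $z$.
\end{itemize}
Fix a unit vector $e$. We first describe a single cluster in coordinates with center $0$, starting with its satellites and guards on the unit sphere.

In $\R^2$, take $e=(1,0)$ and place them at distinct points of the open upper semicircle, in consecutive triples (guard, satellite, guard).

In $\ell^2$, extend $e$ to an orthonormal system by a vector $e'$ and one vector $e_z$ for each satellite. Place the satellite $z$ at $(e'+e_z)/\sqrt2$. Place the guards of $R_k$ at $e'\cos\alpha_k\pm e\sin\alpha_k$, with distinct $\alpha_k\in(0,0.1)$. Two satellites are then at distance $1$, a satellite and a guard are at a distance between $0.66$ and $0.87$, and two guards are at distance at most $0.2$.

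In both cases (G2) holds within the cluster, and the guards $g^-,g^+$ of each satellite $z$ satisfy
\[
\langle e,g^--z\rangle<0<\langle e,g^+-z\rangle .
\]
These finitely many strict inequalities persist when the points of $R_k$ are multiplied by factors $r_k<1$ that are close enough to $1$. We choose such factors strictly decreasing in $k$. For a point $y=te+v$ with $\|v\|\le1$,
\[
\|y-g^\pm\|^2-\|y-z\|^2\le5-2t\langle e,g^\pm-z\rangle .
\]
Hence there is a $\Lambda_N\ge3$ such that, for $|t|\ge\Lambda_N$ and every satellite $z$, the point $y$ is strictly closer to a guard of $z$ than to $z$. Finally, translate the clusters along the line $\R e$ so that each center $x_N$ is at distance at least $\Lambda_N$ from the origin and from all other centers. Then (G1) and (G2) hold.

\emph{Step 3: the center lies in many small cells.}
Fix $N\in\cN$ again. For each $k\in K$ choose $n(k)\in I_N$ and $m(k)\in\cM_{n(k)}$ of scale $k$. For $z\in R_k$, let $Q_z$ consist of $x_N$, the sets $R_{k'}$ with $k'\ge k$, and the two guards of $z$. Then $\mu(Q_z)\le5\cdot2^{-k}$. Let $F_{k,z}$ be the event that exactly three of the first $m(k)$ prototypes lie in $Q_z$, and that they are $z$ and its two guards. On this event, (G1) and (G2) show that the cell of $z$ in $\cP_{m(k)}$ contains the atoms $z$ and $x_N$ and no others.

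For fixed $k$ the events $F_{k,z}$ are disjoint. Let $F_k$ be their union. With $m=m(k)\ge16$, and using $1-a\ge e^{-2a}$ for $0\le a\le1/2$,
\[
\PROB\{F_k\}\ge m(m-1)(m-2)\,\mu(R_k)\,4^{-k}\,(1-5\cdot2^{-k})^{2^{k+1}}\ge e^{-20}/4=:c_0 .
\]
The number $H=\sum_{k\in K}\IND_{F_k}$ satisfies $H\le|K|$ and $\EXP\{H\}\ge c_0|K|$. Therefore
\[
\PROB\{H\ge c_0\Delta/6\}\ge\PROB\{H\ge c_0|K|/2\}\ge c_0/2 .
\]

\emph{Step 4: one of these cells receives only large labels.}
Condition on the prototypes, and suppose that $H\ge c_0\Delta/6$. The events $F_k$ that occur single out $H$ distinct satellites $z_k\in R_k$. Each of them is absent from $X_1,\dots,X_{2N}$ with probability
\[
(1-w)^{2N}\ge e^{-4b}=\Delta^{-1/2}.
\]
These absences are pairwise negatively correlated, since $1-2w\le(1-w)^2$. By Chebyshev's inequality, the probability that no $z_k$ is absent is at most $\sqrt\Delta/H\le6/(c_0\sqrt\Delta)\le1/10$. By Chernoff's bound, $x_N$ occurs at least $\tau_{2N}$ times among $X_1,\dots,X_N$ with probability at least $1-e^{-\tau_{2N}/4}>1/5$.

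Altogether, with probability at least $c_0/20$ there is a $k\in K$ such that $F_k$ occurs, $z_k$ is absent, and $x_N$ occurs at least $\tau_{2N}$ times among the first $N$ observations. For $n=n(k)$ and $m=m(k)$, the cell of $z_k$ then holds at least $\tau_n$ of the first $n$ observations, all of them located at $x_N$. Hence $f^{\tau_n}_{n,m}(z_k)=f(x_N)$ while $f(z_k)=0$, and
\[
\int|f^{\tau_n}_{n,m}-f|^p\,d\mu\ge w\,f(x_N)^p=1 .
\]
This has probability at least $c_0/20$ for each $N\in\cN$. By Fatou's lemma, it happens for infinitely many $N$ with probability at least $c_0/20$, so \eqref{eq:cons} fails. This completes the proofs of Theorems~\ref{thm:plain}, \ref{thm:main} and~\ref{thm:euclid}. \qed

\paragraph{Proof of Corollary~\ref{cor:sharp}.}
For $j\ge1$ let $N_j=2^{4^j}$, and put $m_{N_j+i}=2^i\sqrt{N_j}$ for $0\le i\le4^{j-1}$. Let $m_1=1$, and let $m_n=m_{n-1}$ for all other $n$. This sequence is nondecreasing, tends to infinity, and satisfies $m_n\le n^{3/4}$. Moreover, $D^+_{N_j}>\frac14\log_2N_j$. If $\tau_n\varphi(n)=o(\log\log n)$, the condition in Theorem~\ref{thm:euclid}(ii) therefore fails. \qed

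\end{document}
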